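# A Trichotomy for Noise-Free Multitask Learning from Independently Obtained Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ binary classification tasks with noise-free labels, unknown input distributions, and $m$ examples each. Their targets lie in a class of finite VC dimension and are jointly described by $K$ bits in a known code. Pooling the data gives average error at most $K/(nm)$. We determine how much of this gain survives when each task only publishes an independently obtained description of size $b$, such as a compressed hypothesis. For $K$ between logarithmic and $n$, and $b$ between polylogarithmic and $m$, the minimax expected error is one of

$$\frac{K}{nm},\qquad \min\Big\{\frac1m\sqrt{\frac Kn},\ \frac{K}{nb}\Big\},\qquad \min\Big\{\frac1m,\ \frac{K}{nb}\Big\},$$

up to logarithmic factors and constants depending on the class. Two combinatorial patterns decide which rate applies to any class with at least three members on a countable domain. Thresholds, intervals and halfplanes have the first, second and third rate respectively.

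## 1. Introduction

Related learning problems can lend each other data (Caruana, 1997). If the targets of $n$ tasks can be written down together in $K$ bits, then $m$ examples from each task act like $nm$ examples of a single $K$-bit problem. This argument assumes that someone holds all of the data. Often each task is instead solved separately, and only the resulting hypotheses are compared. It is not obvious that the hypotheses retain what the tasks could have taught each other.

Consider three classes on the line: thresholds, intervals, and unions of two intervals. Each is learned with error of order $1/m$ from one task, and with error at most $K/(nm)$ from the pooled data. In each, a consistent hypothesis is specified by a constant number of examples. Yet they behave quite differently when only short, independently obtained descriptions are exchanged. For large $m$, and ignoring logarithms, the worst-case error improves by a factor of $n/K$ for thresholds, by $\sqrt{n/K}$ for intervals, and by no more than a constant for unions of two intervals.

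Baxter (2000) proved general bounds with a $1/n$ factor for learners that pool their data, and Aliakbarpour et al. (2024) characterized distribution-free multitask learning with a shared representation. Juba (2006) proposed to measure relatedness by compressing independently obtained hypotheses together. He bounded their generalization error in terms of the compressed length divided by $n$. He left open both lower bounds and a method for rejecting a proposed grouping of tasks. Joint encodings have since given non-vacuous bounds for deep multitask models (Zakerinia et al., 2025). Such bounds apply once hypotheses that compress together have been found. They do not say whether separately trained hypotheses suffice to exploit a relation among the *targets*.

The closest work concerns distributed learning of one common target. Balcan et al. (2012) showed that intersection-closed classes can be learned in one round, with one hypothesis sent by each party. Kane et al. (2019) counted communication in examples, as we do. They proved that halfplanes require either many rounds or many examples, and that deciding realizability is expensive even for singletons. In these works the difficulty is to produce a single hypothesis that suits all parties. In ours, each task has its own target and output, and the difficulty is to improve on what its own sample allows. A square-root tradeoff appears in the selective classification of Goldwasser et al. (2020), and it inspired both of our bounds for the middle rate.

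We show that the three behaviors above are the only ones, and we characterize the classes that have each (Theorem 4). The setting is noise-free binary classification with a known finite relation, worst-case input distributions, and no limit on computation. The full $1/n$ factor survives exactly when the *star number* of Hanneke and Yang (2015) is finite. The gain disappears exactly when the class contains arbitrarily large *double stars*, a pattern defined below. Every remaining class has the square-root rate. The main step is to turn the absence of double stars into a learning scheme.

We also show that the star number decides whether short descriptions can reject a proposed relation as sensitively as the pooled-data Occam test (Theorem 5). Finally, the $1/n$ factor returns for every VC class if the tasks publish in turn, or if the input distributions are known (Theorem 6).

## 2. Preliminaries

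We write $\lg$ for $\log_2$ and $[t]$ for $\{1,\dots,t\}$. The parameters $n,m,K,b$ are positive integers, and

$$\lambda=\lg(64nm).$$

Lists and samples are ordered and may contain repetitions. The constants hidden by $O(\cdot)$ are absolute.

### 2.1. Multitask Learning

Let $X$ be countable and let $Z=X\times\{0,1\}$. Fix a class $\mathcal H\subseteq\{0,1\}^X$ with at least three members and finite VC dimension $d$. A classifier $h$ *fits* the example $(x,y)$ if $h(x)=y$, and *misfits* it otherwise. For a collection $T$ of examples, $V(T)$ is the set of members of $\mathcal H$ that fit all of $T$. We call $T$ *realizable* if $V(T)\neq\emptyset$.

Task $i$ has a target $f_i\in\mathcal H$ and an input distribution $D_i$ on $X$. Let $P_i$ be the law of $(x,f_i(x))$ for $x\sim D_i$. Let $\mathrm{er}_i(h)$ be the probability that $h$ misfits an example drawn from $P_i$. Task $i$ receives $m$ examples from $P_i$, and all $nm$ examples are independent.

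A *$K$-bit relation* is a nonempty set $F\subseteq\mathcal H^n$ with $|F|\le 2^K$. For instance, $F$ may consist of the target vectors that a given prefix code compresses to at most $K$ bits.

**Definition 1 (Scheme).** *A scheme of size $b$ has two stages.*

1. *Each task, seeing only its own sample, publishes a* description*: a list of at most $b$ of its examples, together with $b$ bits.*
2. *Each task $i$, seeing its own sample and all $n$ descriptions, outputs a classifier $\hat h_i:X\to\{0,1\}$.*

*Both stages may depend on $F$ and use shared random coins.*

A description can hold a hypothesis encoded in bits, or one encoded by sample compression (Littlestone & Warmuth, 1986). We study

$$R(n,m,K,b)=\sup_F\ \inf_{\text{schemes}}\ \sup_{f\in F,\ D_1,\dots,D_n}\ \mathbb E\Big[\frac1n\sum_{i=1}^n \mathrm{er}_i(\hat h_i)\Big],$$

where $F$ ranges over $K$-bit relations. Our upper bounds on $R$ use neither $F$ nor $K$ in the first stage, so the descriptions can be prepared before any relation is proposed. Our lower bounds allow both stages to know $F$.

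### 2.2. Information Theory

Mutual information is measured in nats. Pinsker's inequality says that the joint law of $(\sigma,Y)$ is within total variation distance $\sqrt{I(\sigma;Y)/2}$ of the product of its marginals. We also need a version of the standard argument for the index problem (see Bar-Yossef et al., 2002).

**Lemma 1.** *Let $\Sigma$ be finite, and let $J\in[t]$ and $\sigma\in\Sigma$ be uniform and independent. Let $a^1,\dots,a^g\in\Sigma^t$ have independent uniform entries, except that $a^l_J=\pi_l(\sigma)$ for fixed permutations $\pi_l$ of $\Sigma$. If each function $\varphi_l$ takes at most $e^\beta$ values, then*

$$I\big(\sigma;\varphi_1(a^1),\dots,\varphi_g(a^g)\mid J\big)\le g\beta/t .$$

*Proof.* The values $\varphi_l(a^l)$ are independent given $(J,\sigma)$, so the left side is at most $\sum_l I(\sigma;\varphi_l(a^l)\mid J)$. Given $J=j$, the vector $a^l$ is uniform and $\sigma$ is a bijective function of $a^l_j$. For a uniform $a\in\Sigma^t$, the $l$th term therefore equals $\frac1t\sum_j I(a_j;\varphi_l(a))$. The entries of $a$ are independent, so this is at most $\frac1t I(a;\varphi_l(a))\le\beta/t$. □

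### 2.3. Sample Compression and Stars

We use three published facts about classes of VC dimension $d$.

**Claim 1** (Haussler & Welzl, 1987). *For $0<\varepsilon\le1/2$, every realizable sample $S$ contains a list $T$ of $O((d/\varepsilon)\lg(1/\varepsilon))$ examples such that every member of $V(T)$ misfits at most an $\varepsilon$ fraction of $S$.*

This form of the size bound is due to Blumer et al. (1989).

**Claim 2** (Freund, 1995; see David et al., 2016). *For each $t\ge2$ there is a map $\rho$ from lists of a fixed length $O(d\lg t)$ to classifiers with the following property. Every realizable sample of size $t$ is fitted by $\rho(B)$ for some list $B$ of its examples.*

**Claim 3** (Haussler et al., 1994). *There is a single-task learner whose expected error from $t$ examples is at most $d/(t+1)$, for every target in $\mathcal H$ and every input distribution.*

Our classification uses the following patterns.

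**Definition 2 (Star;** Hanneke & Yang, 2015**).** *A star of size $s$ consists of examples $z_1,\dots,z_s$ and hypotheses $h_0,\dots,h_s\in\mathcal H$ such that $h_a$ misfits $z_c$ exactly when $a=c$. The* star number *of $\mathcal H$ is the supremum of the sizes of its stars.*

**Definition 3 (Selector).** *A finite set $A$ of examples is a selector in $V\subseteq\mathcal H$ if each $z\in A$ has a* witness *in $V$ that fits $z$ and no other member of $A$.*

Every subset of a selector is a selector.

**Definition 4 (Double star).** *A double star of order $k$ consists of examples $z_{j,a}$ and hypotheses $h_{j,a}\in\mathcal H$, for $j,a\in[k]$, such that $h_{j,a}$ misfits $z_{j',a'}$ exactly when $j'=j$ and $a'\ne a$.*

Thus each row of a double star is a selector whose witnesses fit all the other rows. For $k\ge2$, a double star of order $k$ contains a star of size $k-1$: use the examples $z_{j,1}$ and hypotheses $h_{j,2}$ for $j<k$, with $h_{k,1}$ as $h_0$.

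## 3. Multitask Error Bounds

### 3.1. Occam Bounds

We first collect three standard arguments in the forms we need. The first is Occam's razor (Blumer et al., 1987), restricted to a part of each task.

**Lemma 2.** *Let $f$ belong to a $K$-bit relation $F$, and fix sets $E_1,\dots,E_n\subseteq Z$. For $\theta\in F$ put*

$$\ell(\theta)=\sum_i P_i[z\in E_i:\theta_i\text{ misfits }z].$$

*Draw $t$ examples from each task. Let $F'$ consist of those $\theta\in F$ for which each $\theta_i$ fits all drawn examples of task $i$ that lie in $E_i$. Then $\mathbb E\max_{\theta\in F'}\ell(\theta)\le K/t$.*

*Proof.* The set $F'$ contains $f$, and $\Pr[\theta\in F']\le e^{-t\ell(\theta)}$ for every $\theta$. Hence

$$\mathbb E\,e^{t\max_{F'}\ell}\le\sum_{\theta\in F}e^{t\ell(\theta)}\Pr[\theta\in F']\le 2^K .$$

Jensen's inequality finishes the proof. □

Each task can ignore the others, or it can publish $b$ raw examples. Claim 3 and Lemma 2, with $E_i=Z$, therefore give

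$$R(n,m,K,b)\le\min\Big\{\frac dm,\ \frac K{nb}\Big\}\qquad(b\le m).\tag{1}$$

**Lemma 3.** *Suppose that a fixed map assigns a set $U\subseteq Z$ to every list of $\tau$ examples. Draw two independent samples of size $t$ from one distribution. The probability that some list from the first sample has a set $U$ containing the first sample, but omitting at least $q$ examples of the second, is at most $(2t)^\tau2^{-q}$.*

*Proof.* Draw $2t$ examples and then split them at random. There are at most $(2t)^\tau$ lists. If a list's set omits at least $q$ of the $2t$ examples, these all land in the second sample with probability at most $2^{-q}$. □

**Lemma 4.** *Let a candidate classifier have error $e$ on a task. Test it on $t$ fresh examples. Keep it if it fits them all, and otherwise apply Claim 3 to $t$ further examples. If $p$ is the probability of discarding the candidate, the expected error of the result is at most*

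$$(1+d)\,p/t\le(1+d)\min\{e,1/t\}.$$

*Proof.* The expected error is at most $e(1-e)^t+pd/t$. Also $te(1-e)^{t-1}\le p\le\min\{te,1\}$. □

A finite star number allows a sample to be compressed without changing the set of consistent hypotheses (Hanneke & Yang, 2015). This gives the first rate at once.

**Theorem 1.** *If the star number of $\mathcal H$ is at most $b$, then $R(n,m,K,b)\le K/(nm)$.*

*Proof.* Task $i$, with sample $S_i$, publishes a minimal subset $T_i$ with $V(T_i)=V(S_i)$. By minimality, each $z\in T_i$ is misfitted by some member of $V(T_i\setminus\{z\})$. So $T_i$ is a star with $h_0=f_i$, and $|T_i|\le b$. The tasks agree on a $\theta\in F$ with $\theta_i\in V(T_i)$ for all $i$. It fits all $nm$ examples, and Lemma 2 applies. □

### 3.2. Bounds without Double Stars

When there are large stars, a task cannot publish everything it knows. It can publish a hypothesis and the few fresh examples that contradict it. This feedback is one-sided: it says where to depart from the hypothesis, but not where a departure would be wrong.

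Large selectors are what make one-sided feedback inadequate. In a selector, nearly every witness misfits each example, although each witness fits one of them. The next lemma shows that, without double stars, a few examples determine a large region in which all selectors are small. The region does not depend on the unknown distribution.

**Lemma 5.** *Suppose that $\mathcal H$ has no double star of order $k\ge2$, and put $\varepsilon=1/(2k^4)$. For every finite list $T$ there is a set $U(T)\subseteq Z$ such that:*

1. *every selector in $V(T)$ contained in $U(T)$ has fewer than $4k$ members;*
2. *$Q(U(T))\ge1/3$ for every finitely supported distribution $Q$ on $Z$ under which all members of $V(T)$ have error at most $\varepsilon$.*

*Proof.* All selectors in this proof are in $V(T)$. Let $\mathcal Q$ be the set of distributions described in part 2. It is convex.

We first show that each $Q\in\mathcal Q$ gives mass at least $1/2$ to a set containing no selector of size $k$. Start with the weights of $Q$. While their support contains a selector $A$ of size $k$, subtract the smallest weight in $A$ from every member of $A$. Each step shrinks the support, so we end with

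$$Q=Q'+\sum_A w_A\,\mathrm{Unif}(A),$$

where $Q'\ge0$ and the support of $Q'$ contains no selector of size $k$.

Suppose that $w=\sum_Aw_A>1/2$. Draw $k$ selectors independently, choosing $A$ with probability $w_A/w$, and use a fixed choice of witnesses for each. A fixed member of $V(T)$ misfits at most $k\varepsilon/w<2k\varepsilon$ members of a random selector in expectation. There are fewer than $k^3$ pairs consisting of a witness from one draw and the selector of another draw. The expected total number of misfits over these pairs is therefore less than $2k^4\varepsilon=1$. Some outcome has none, and that outcome is a double star of order $k$. This is a contradiction, so $w\le1/2$ and the support of $Q'$ is the desired set.

Next we remove the dependence on $Q$. Let $\mathcal U$ be the set of functions $u:Z\to[0,1]$ such that $\sum_{z\in A}u(z)\le k-1$ for every selector $A$. This set is convex, and it is compact in the product topology. It contains the indicator of every set that has no selector of size $k$.

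Given $Q_1,\dots,Q_r\in\mathcal Q$, consider the following finite game. One player picks an index $j$. The other picks a subset of the union of the supports that contains no selector of size $k$, and receives its mass under $Q_j$. Every mixture of the $Q_j$ lies in $\mathcal Q$, so the value of the game is at least $1/2$. By the minimax theorem, some $u\in\mathcal U$ has $\mathbb E_{Q_j}u\ge1/2$ for all $j$.

Each such condition on $u$ is closed, because the distributions have finite support. By compactness, a single $u\in\mathcal U$ has $\mathbb E_Qu\ge1/2$ for all $Q\in\mathcal Q$.

Put $U(T)=\{z:u(z)\ge1/4\}$. A selector inside it has at most $4(k-1)$ members. For $Q\in\mathcal Q$ we have $\frac12\le Q(U(T))+\frac14(1-Q(U(T)))$, which gives part 2. □

Repeating this construction covers a whole sample.

**Lemma 6.** *Suppose that $\mathcal H$ has no double star of order $k\ge 2$, and let $t\ge2$. There are integers $\tau=O(dk^4\lg k\lg t)$ and $\kappa=O(k\lg t)$ with the following property. One can assign to every list $T$ of $\tau$ examples a classifier $r$ and a set $U\subseteq Z$ so that:*

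1. *$r$ fits every member of $U$;*
2. *every selector in $V(T)$ contained in $U$ has at most $\kappa$ members;*
3. *every realizable sample of size $t$ is contained in the set $U$ of some list of its own examples.*

*Proof.* Let $v=\lfloor\log_{3/2}t\rfloor+1$. Read $T$ as a list $B$ of the length in Claim 2, followed by lists $T_1,\dots,T_v$ of the length in Claim 1 for $\varepsilon=1/(2k^4)$. Set

$$r=\rho(B),\qquad U=\Big\{z\in\bigcup_{l=1}^vU(T_l): r\text{ fits }z\Big\}.$$

Part 1 is immediate. A selector in $V(T)$ is also one in $V(T_l)$, so it meets $U(T_l)$ in fewer than $4k$ members. This gives part 2 with $\kappa=4kv$.

For part 3, take $B$ from Claim 2. Obtain $T_l$ by applying Claim 1 to the part of the sample outside $U(T_1)\cup\dots\cup U(T_{l-1})$, padding with repetitions if necessary. If that part is empty, use any examples of the sample. By Lemma 5, each $U(T_l)$ covers at least a third of what remained. After $v$ steps at most $t(2/3)^v<1$ examples remain. □

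In the scheme below, each task keeps its own hypothesis except where a small committee of plausible target vectors unanimously contradicts it. A larger committee misses more of the needed corrections but makes fewer wrong ones. Balancing these two effects gives the square root.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Suppose that $\mathcal H$ has no double star of order $k\ge2$. If $m\ge8$, $K\le n$ and $b\ge C_0\,d\,k^4\lambda^2\lg k$, then*

$$R(n,m,K,b)\le C_0\,\frac dm\sqrt{\frac{kK\lg m}{n}} .$$

*Proof.* Each task divides its sample into four parts of size $t=\lfloor m/4\rfloor$, discarding any remainder.

*The descriptions.* Task $i$ applies Lemma 6 to its first part and obtains $T_i$, $r_i$ and $U_i$. It publishes $T_i$, followed by its *exceptions*: the examples of its second part that lie outside $U_i$.

Let $q=\lceil\tau\lg(2t)+\lg(n^2m)\rceil$. Our assumption on $b$ gives $b\ge\tau+q$. By Lemma 3, the probability that any task has $q$ or more exceptions is at most $1/(nm)$. We analyze the scheme without a length limit, since truncating descriptions at length $b$ then adds at most $1/(nm)$ to the expected average error.

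Let $F'$ consist of those $\theta\in F$ for which each $\theta_i$ fits everything published by task $i$. Then $f\in F'$. Put

$$\ell(\theta)=\sum_iP_i[z\notin U_i:\theta_i\text{ misfits }z].$$

Condition on the first parts, and apply Lemma 2 to the second parts with $E_i=Z\setminus U_i$. This gives

$$\mathbb E\max_{\theta\in F'}\ell(\theta)\le K/t.\tag{2}$$

*The committee.* Let $L=\lceil\sqrt{\kappa n/K}\,\rceil$. A *committee* is a sequence $\theta^1,\dots,\theta^L$ of members of $F'$. Say that it *exposes* $\theta\in F'$ at task $i$ if some $z\in U_i$ is fitted by $\theta_i$ and by none of $\theta^1_i,\dots,\theta^L_i$.

Take any sequence of $L+1$ members of $F'$. For each member that the other $L$ expose at task $i$, choose an example showing this. The chosen examples are distinct, and they form a selector in $V(T_i)$ contained in $U_i$. So at most $\kappa$ of the $L+1$ members are exposed at task $i$.

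Now let $\theta$ and the committee members be drawn independently from any one distribution on $F'$. By symmetry, as in the sampling lemma of Gärtner and Welzl (2001), the expected number of tasks at which $\theta$ is exposed is at most $\kappa n/(L+1)$. Since $F'$ is finite, the minimax theorem gives a distribution $\nu$ on committees such that

$$\mathbb E_\nu\,\#\{i:\theta\text{ is exposed at }i\}\le\frac{\kappa n}{L+1}\qquad\text{for every }\theta\in F'.\tag{3}$$

The distribution $\nu$ depends only on $F$ and the descriptions. The tasks draw a committee from it.

*The output.* Define a candidate $\tilde h_i$ by

$$\tilde h_i(x)=\begin{cases}1-r_i(x)&\text{if }\theta^l_i(x)\ne r_i(x)\text{ for all }l\in[L],\\ r_i(x)&\text{otherwise.}\end{cases}$$

Task $i$ obtains $\hat h_i$ by applying Lemma 4 to this candidate, using its third and fourth parts.

At every point, $\tilde h_i$ agrees with some committee member. So every example that it misfits is misfitted by some $\theta^l_i$.

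Suppose that $\tilde h_i$ misfits an example $z\in U_i$ that $f_i$ fits. Since $r_i$ fits $z$, every committee member must misfit $z$, and so $f$ is exposed at task $i$. At a task where $f$ is not exposed, all errors of $\tilde h_i$ therefore lie outside $U_i$. It follows that

$$\sum_i\min\Big\{\mathrm{er}_i(\tilde h_i),\frac1t\Big\}\le\sum_{l=1}^L\ell(\theta^l)+\frac1t\,\#\{i:f\text{ is exposed at }i\}.$$

By (2) and (3), the right side has expectation at most

$$\frac1t\Big(LK+\frac{\kappa n}{L+1}\Big)\le\frac{3\sqrt{\kappa nK}}{t},$$

where we used $L\le2\sqrt{\kappa n/K}$. The candidates are independent of the third and fourth parts, so Lemma 4 gives

$$R(n,m,K,b)\le\frac{3(1+d)}{t}\sqrt{\frac{\kappa K}n}+\frac1{nm}.$$

The theorem follows from $t\ge m/8$ and $\kappa=O(k\lg m)$. □

### 3.3. Lower Bounds

Throughout this section $m\ge2$, and we fix a scheme of size $b$. Both constructions choose the targets and input distributions of a *team* of tasks at random. These choices are independent of the tasks outside the team.

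Each construction uses an array of examples $z_{j,a}$, with rows $j\in[m]$ and columns $a\in\Sigma$, where $|\Sigma|\le64n$. Task $l$ of the team has a vector $a^l\in\Sigma^m$. It draws an input by choosing a uniform row $j$ and taking the input of $z_{j,a^l_j}$. A uniform row $J$ is common to the team. All entries of the vectors outside row $J$ are independent and uniform.

Let $W$ consist of the rows drawn by the team's tasks, the coins of the scheme, and everything concerning tasks outside the team. Say that a task *misses* $J$ if it never draws that row. This has probability $(1-1/m)^m\ge1/4$, independently for different tasks.

Call task $l$ *plain* if its target fits every $z_{j,a^l_j}$. Once $W$ is fixed, the description of a plain task is a fixed function of $a^l$. This function takes at most $(m|\Sigma|+1)^b2^b\le e^{b\lambda}$ values, so Lemma 1 applies with $\beta=b\lambda$. Put

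$$g_0=1+\Big\lfloor\frac m{2^{12}b\lambda}\Big\rfloor .$$

**Lemma 7.** *Suppose that $\mathcal H$ has a star of size $2m$. Let $g\le g_0$, $G\ge\max\{g,2\}$ and $gG\le n$. There is a random team of $gG$ tasks, with at most $2^\lambda$ possible target vectors, in which every task has expected error at least $1/(64Gm)$. The law of the team does not depend on the scheme.*

*Proof.* Arrange the star as an array with $\Sigma=\{0,1\}$. Let $h_0$ fit the whole array, and let $h_j$ misfit only $z_{j,1}$.

Divide the team into $G$ groups of size $g$. Choose a uniform group $\Gamma$, and independently choose a uniform *leader* in every group. The tasks in $\Gamma$ have target $h_0$, and all others have target $h_J$. Set $a^l_J=1$ if task $l$ is a leader or belongs to $\Gamma$, and set $a^l_J=0$ otherwise. There are at most $mG\le2^\lambda$ target vectors.

Fix a task $i$ in a group $\gamma$, and a task $i'$ in another group $\gamma'$. Consider the events

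$$\mathcal A_1=\{\Gamma=\gamma,\ i'\text{ is a leader}\},\qquad \mathcal A_0=\{\Gamma=\gamma',\ i\text{ is a leader}\}.$$

Choose a uniform bit $\sigma$, and run the construction conditioned on $\mathcal A_\sigma$. This experiment has the following properties.

- Task $i$ gives mass at least $1/m$ to the input of $z_{J,1}$. Its target fits $z_{J,1}$ exactly when $\sigma=1$.
- The other $g-1$ tasks of $\gamma$ are plain and have entry $\sigma$ in row $J$.
- The $g-1$ tasks of $\gamma'$ other than $i'$ are plain and have entry $1-\sigma$ in row $J$.
- Given $(J,W)$, the remaining groups are independent of $\sigma$ and of the groups $\gamma,\gamma'$.

Let $Y$ consist of $J$, $W$, the entries of $a^i$ and $a^{i'}$ outside row $J$, and the descriptions of all team members other than $i$ and $i'$. By Lemma 1,

$$I(\sigma;Y)\le 2(g-1)b\lambda/m\le2^{-11}.$$

Let $\mathcal M$ be the event that both $i$ and $i'$ miss $J$. It is determined by $Y$ and has probability at least $1/16$. On $\mathcal M$, the samples of $i$ and $i'$ are functions of $Y$, and hence so is $\hat h_i$. Its label at the input of $z_{J,1}$ is then a guess at $\sigma$ based on $Y$.

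If $\sigma$ were independent of $Y$, the probability that $\mathcal M$ occurs and the guess is wrong would be at least $1/32$. By Pinsker's inequality, the true probability is at least $1/32-1/64=1/64$. Therefore

$$\mathbb E[\mathrm{er}_i(\hat h_i)\mid\mathcal A_1]+\mathbb E[\mathrm{er}_i(\hat h_i)\mid\mathcal A_0]\ge\frac1{32m}.$$

Averaging over $i'\notin\gamma$ gives

$$\mathbb E[\mathrm{er}_i(\hat h_i)\mid\Gamma=\gamma]+\mathbb E[\mathrm{er}_i(\hat h_i)\mid\Gamma\ne\gamma,\ i\text{ is a leader}]\ge\frac1{32m}.$$

These two conditioning events are disjoint. Their probabilities are $1/G$ and $(1-1/G)/g$, and both are at least $1/(2G)$. □

**Lemma 8.** *Suppose that $\mathcal H$ has a double star of order $\max\{m,64n\}$, and let $g\le\min\{g_0,n\}$. There is a random team of $g$ tasks with a common target, taking at most $2^\lambda$ values, in which every task has expected error at least $1/(16m)$. The law of the team does not depend on the scheme.*

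*Proof.* Use $m$ rows of the double star and the columns $\Sigma=[64g]$. Choose $\sigma\in\Sigma$ uniformly, and give every task the target $h_{J,\sigma}$. Each task $l$ tosses a fair coin. On heads $a^l_J=\sigma$, and the task is plain. On tails $a^l_J$ is an independent uniform member of $\Sigma$.

Fix a task $i$, and let $\mathcal M$ be the event that it misses $J$. Let $Y$ consist of $J$, $W$, the entries of $a^i$ outside row $J$, and the descriptions of the other team members. On $\mathcal M$, the set

$$\Phi=\{a\in\Sigma:\hat h_i\text{ fits }z_{J,a}\}$$

is a function of $Y$.

On heads, task $i$ errs in row $J$ if $\sigma\notin\Phi$. On tails, it errs there if $a^i_J\in\Phi\setminus\{\sigma\}$. Its coin and its draw on tails are independent of $(Y,\sigma)$. Hence

$$m\,\mathbb E\,\mathrm{er}_i(\hat h_i)\ge\frac12\,\mathbb E\Big[\mathbf 1_{\mathcal M}\Big(\mathbf 1[\sigma\notin\Phi]+\frac{|\Phi|-1}{|\Sigma|}\Big)\Big]\ge\frac12\Big(\frac14\cdot\frac{63}{64}-\mathbb E\,\psi(Y,\sigma)\Big),\tag{4}$$

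where $\psi(Y,\sigma)=\mathbf 1_{\mathcal M}\big(\mathbf 1[\sigma\in\Phi]-|\Phi|/|\Sigma|\big)$. The function $\psi$ takes values in $[-1,1]$. Its mean would be zero if $\sigma$ were independent of $Y$.

Modify the experiment so that every task $l\ne i$ with tails receives, in row $J$, the label opposite to that of $z_{J,a^l_J}$. This changes something only if one of these tasks has $a^l_J=\sigma$. That has probability at most $g/|\Sigma|=1/64$, so $\mathbb E\psi$ changes by at most $1/32$.

In the modified experiment, the samples of the tasks with tails do not depend on $\sigma$. Condition on $W$, the coins, those tasks' vectors and the relevant entries of $a^i$. Applying Lemma 1 to the other tasks with heads gives

$$I(\sigma;Y)\le(g-1)b\lambda/m\le2^{-12}.$$

By Pinsker's inequality, $\mathbb E\psi\le1/32$ in the modified experiment. So $\mathbb E\psi\le1/16$ in the original one, and the right side of (4) exceeds $1/16$. □

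**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold whenever $m\ge2$ and $\lambda\le K\le n$.*

1. *For every $\mathcal H$, $R(n,m,K,b)\ge K/(8nm)$.*
2. *If $\mathcal H$ has a star of size $2m$, then*
$$R(n,m,K,b)\ge\frac{c_0}{\lambda^2}\min\Big\{\frac1m\sqrt{\frac Kn},\ \frac K{nb}\Big\}.$$
3. *If $\mathcal H$ has a double star of order $\max\{m,64n\}$, then*
$$R(n,m,K,b)\ge\frac{c_0}{\lambda^2}\min\Big\{\frac1m,\ \frac K{nb}\Big\}.$$

*Proof.* In each part, unused tasks receive a fixed target and a fixed input distribution. The relation $F$ is the set of all target vectors that the construction can produce.

For part 1, since $|\mathcal H|\ge3$, some $h,h'\in\mathcal H$ agree at a point $x_0$ and differ at a point $x_1$. Form $K$ groups of $N_1=\lfloor n/K\rfloor$ tasks. Each group has target $h$ or $h'$ according to its own fair coin. Each task gives mass $p=1/(2N_1m)$ to $x_1$ and the rest to $x_0$. With probability at least $1/2$, no task of a given group sees $x_1$. In that case each of its tasks mislabels $x_1$ with probability $1/2$. The expected average error is thus at least $KN_1p/(4n)=K/(8nm)$.

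For the other parts, put $K'=\lfloor K/\lambda\rfloor\ge K/(2\lambda)$ and $N=\lfloor n/K'\rfloor\ge6$. We use $K'$ independent teams of at most $N$ tasks each, so $|F|\le2^{\lambda K'}\le2^K$. Note that $g_0\ge m/(2^{12}b\lambda)$.

For part 2, apply Lemma 7 with $g=\min\{\lfloor\sqrt N\rfloor,g_0\}$ and $G=\lfloor N/g\rfloor$. Since $\lfloor\sqrt N\rfloor\ge\frac12\sqrt{n/K'}$, the expected average error is at least

$$\frac{K'g}{64nm}\ge\min\Big\{\frac1{128m}\sqrt{\frac{K'}n},\ \frac{K'}{2^{18}nb\lambda}\Big\}.$$

For part 3, apply Lemma 8 with $g=\min\{N,g_0\}$. Since $N\ge n/(2K')$, the expected average error is at least

$$\frac{K'g}{16nm}\ge\min\Big\{\frac1{32m},\ \frac{K'}{2^{16}nb\lambda}\Big\}.\qquad\square$$

### 3.4. The Trichotomy

**Theorem 4.** *Let $\mathcal H$ be a binary class on a countable domain, with finite VC dimension and at least three members. There is a constant $C$, depending only on $\mathcal H$, such that the following holds whenever $\lambda\le K\le n$ and $C\lambda^2\le b\le m$. The class falls into exactly one of three cases.*

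1. *Its star number is finite. Then*
$$\frac K{8nm}\le R(n,m,K,b)\le\frac K{nm}.$$
2. *Its star number is infinite, and the orders of its double stars are bounded. Then $R(n,m,K,b)$ is within a factor $C\lambda^2$ of*
$$\min\Big\{\frac1m\sqrt{\frac Kn},\ \frac K{nb}\Big\}.$$
3. *It has double stars of every order. Then $R(n,m,K,b)$ is within a factor $C\lambda^2$ of*
$$\min\Big\{\frac1m,\ \frac K{nb}\Big\}.$$

*Proof.* The cases are exhaustive. They are exclusive because large double stars contain large stars. The lower bounds are Theorem 3. The upper bound in the first case is Theorem 1. In the second case it is Theorem 2 together with (1), and in the third it is (1). □

In the third case, up to logarithms, nothing improves on the better of two naive strategies: learning alone, or publishing raw examples. All three cases occur among familiar classes.

**Corollary 1.** *Thresholds on $\mathbb Q$ are in the first case. Every intersection-closed class with finite VC dimension and infinite star number is in the second; examples are intervals of $\mathbb Q$ and axis-parallel boxes in $\mathbb Q^p$, with the empty set included. Unions of two intervals of $\mathbb Q$, and halfplanes of $\mathbb Q^2$, are in the third.*

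*Proof.* Among any three examples, two have the same label. For thresholds, misfitting one of these two forces misfitting the other. So the star number is at most $2$.

Suppose that an intersection-closed class has a double star of order $d+2$. If some row has only labels $0$, take that row and its witnesses. Otherwise take from each row $j$ an example $z_{j,a_j}$ with label $1$, and a hypothesis $h_{j,a}$ with $a\ne a_j$. In either case we have $d+2$ points and $d+2$ hypotheses, each hypothesis being $0$ at its own point and $1$ at the others. Intersecting the last hypothesis with subsets of the rest shatters $d+1$ points, a contradiction. Intervals and boxes have infinite star number because they include the empty set and all singletons.

For unions of two intervals, place $k^2$ points with label $0$ on the line, one row after another. Let $h_{j,a}$ cover exactly the points of row $j$ other than the $a$th.

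For halfplanes, give label $1$ to the points

$$x_{j,a}=(j+\delta a,\ j^2+2j\delta a-\delta^2a^2),\qquad j,a\in[k].$$

Let $h_{j,a}(u,v)=1$ when

$$v-2ju+j^2+2\delta a(u-j)-\delta^2a^2\ge0 .$$

At $x_{j,a'}$ the left side equals $-\delta^2(a-a')^2$. At $x_{j',a'}$ with $j'\ne j$, it tends to $(j-j')^2\ge1$ as $\delta\to0$. A small rational $\delta>0$ therefore gives a double star of order $k$. □

The failure in the third case does not require a complicated relation.

**Corollary 2.** *Suppose that $\mathcal H$ has double stars of every order and that $m\ge2^{12}nb\lambda$. There is a list of at most $64nm$ members of $\mathcal H$ with the following property. Even if all $n$ tasks are promised to have the same target from this list, every scheme of size $b$ has expected average error at least $1/(16m)$ for some target and some input distributions.*

*Proof.* Apply Lemma 8 with $g=n$. □

In the same situation, pooling the data gives error at most $\lambda/(nm)$.

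### 3.5. Adapting the Bounds for Estimation

So far the relation has been promised to hold. We now ask whether the descriptions can show that it does not.

In a *test* of size $b$, the targets are arbitrary members of $\mathcal H$, and the tasks publish descriptions as before. A referee with no data of its own then accepts or rejects $F$. The test has *resolution* $\varepsilon$ if it meets both of the following requirements with probability at least $2/3$:

- it accepts when $f\in F$;
- it rejects when every $\theta\in F$ has $\frac1n\sum_i\mathrm{er}_i(\theta_i)\ge\varepsilon$.

For this problem the second and third cases of Theorem 4 share the same obstruction.

**Theorem 5.** *Let $n\ge2$ and $b\le m$. Every $K$-bit relation has a test of size $b$ with resolution $(K+2)/(nb)$. If the star number is at most $b$, it has one with resolution $(K+2)/(nm)$. If the star number is infinite, there is a relation with $t=O(nb\lg(nb))$ members for which no test of size $b$ has resolution $1/(2t)$, however large $m$ is.*

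*Proof.* For the upper bounds, publish $b$ raw examples, or the sets from Theorem 1. Accept if some $\theta\in F$ fits everything published. When rejection is required, some $\theta$ survives with probability at most $2^Ke^{-(K+2)}<1/3$.

For the lower bound, choose $t=O(nb\lg(nb))$ with $t>18nb\ln(4t+2)$. Arrange a star of size $2t$ in $t$ rows as in Lemma 7, and let $F=\{(h_j,\dots,h_j):j\in[t]\}$. Choose a row $J$ and a bit $\sigma$ uniformly.

Task $1$ has target $h_J$ and puts all of its mass on the input of $z_{J,1}$. Every other task has a vector in $\{0,1\}^t$ with entry $\sigma$ in row $J$ and uniform entries elsewhere. Its target is $h_J$ if $\sigma=0$ and $h_0$ if $\sigma=1$, so it is plain in both cases.

If $\sigma=0$, then $f\in F$. Suppose that $\sigma=1$. Each member of $F$ with index $j\ne J$ has error $1$ on task $1$. The member with index $J$ has error at least $1/t$ on every other task. So all members have average error at least $1/(2t)$.

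A test with that resolution would therefore guess $\sigma$ with probability at least $2/3$. Given $J$ and $W$, the description of task $1$ is fixed. Given $W$, each other description takes at most $(4t+2)^b$ values. By Lemma 1, the referee's information about $\sigma$ is at most $nb\ln(4t+2)/t<1/18$. By Pinsker's inequality, it succeeds with probability less than $1/2+1/6$. □

### 3.6. Recovering the $1/n$ Factor

The losses in Theorem 4 require both that the descriptions be independent and that the input distributions be unknown. Two classical ideas show this: the halving algorithm (see Littlestone, 1988), and learning from positive and unlabeled data (Liu et al., 2002).

**Theorem 6.** *Let $m\ge4$, and let $f$ belong to a known $K$-bit relation.*

1. *If the tasks publish in turn, each seeing $F$ and the earlier descriptions, then one example per task suffices for expected average error $O(dK/(nm))$.*
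2. *If $D_1,\dots,D_n$ are known in the second stage, then independent descriptions of size $O(d\lambda^2)$ suffice for expected average error $O(K/(nm))$.*

*Proof.* Divide each sample into two parts of size $t=\lfloor m/2\rfloor$.

For part 1, the candidate of task $i$ is the majority vote of the $i$th components of those members of $F$ that fit all earlier publications. The task applies Lemma 4. If it discards the candidate, it publishes an example that the candidate misfits. Each publication removes at least half of the surviving members and never removes $f$, so there are at most $K$ publications. By Lemma 4, the expected total error is at most $(1+d)K/t$.

For part 2, task $i$ uses Claim 2 to publish a classifier $r_i$ that fits its first part. It also publishes the examples of its second part that $r_i$ misfits. By Lemma 3, truncating at length $O(d\lambda^2)$ costs at most $1/(nm)$.

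Among the members of $F$ that fit these publications, choose $\theta$ to minimize $\sum_iD_i[\theta_i\ne r_i]$. Comparing $\theta$ with $f$ gives

$$\sum_iD_i[\theta_i\ne r_i=f_i]\le\sum_iD_i[\theta_i=r_i\ne f_i].$$

The total error of $\theta$ is the sum of the two sides. The right side has expectation at most $K/t$, by Lemma 2 with $E_i$ the set of examples that $r_i$ misfits. □

## 4. Discussion

A short joint description of the targets always allows pooled data to be used at the rate $K/(nm)$. Theorem 4 shows that the same gain may or may not be available from independently obtained hypotheses, and that the answer depends on the class. VC dimension does not decide it, and neither does the size of a single-task compression scheme. Both are small for all three of the classes in our opening example.

For Juba's program, this supplies matching upper and lower bounds when relatedness is measured on the targets. It also separates using a relation from testing one. Independently learned intervals can exploit a promised relation, at the square-root rate. But for some relations they can reject no more sensitively, up to logarithms, than an equally short list of raw examples.

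The results have several limits. Labels are binary and noise-free, the relation is finite and known in the second stage, and errors are measured in expectation. The bounds in the second and third cases are tight only up to logarithmic factors. The sets of Lemma 5 are obtained by a compactness argument, and we make no claim about running time. Every finite class formally belongs to the first case, possibly with an enormous constant. For such classes the quantitative Theorems 1–3 are the informative statements.

Finally, the lower bounds of Lemmas 7 and 8 give different tasks different input distributions. We have not classified the rates when all tasks share one unknown input distribution. Nor have we determined the rates for a fixed number of rounds of publication, which lie between Theorem 4 and the first part of Theorem 6.
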